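\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{On the Limits of Jackknife Compatibility for Covariate Adjustment of Whole Survival Curves in Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Our aim is to find what stability of a survival learner at each fixed time guarantees for a covariate-adjusted treatment effect curve. We consider the two augmented estimators of Dai, Zheng and Zhang with $V$-fold predictions, where $V=n$ is their leave-one-out proposal. We assume conditionally independent censoring, positivity, $\sqrt n$-consistent censoring weights and Lipschitz conditional survival functions. If the pointwise prediction risk $\rho_n$ and expected jackknife variance $a_n$ tend to zero, the uniform distance to the oracle-adjusted estimator is $O_p\{(V/n)^{1/2}\min(a_n,\rho_n)^{1/3}\}+o_p(n^{-1/2})$. When $V\to\infty$, some learner attains the first term in every trial with a continuous covariate and a conditional event density bounded below on an interval. In such trials, leave-one-out adjustment inherits the oracle's functional central limit theorem for all these learners exactly when $\min(a_n,\rho_n)=o(n^{-3/2})$. The functional limit theorem stated by those authors therefore fails under their conditions. Light tails do not remove the polynomial loss. If the standardized effect of deleting one observation has tail $\exp(-cu^\theta)$ at each time, with $2\le\theta<\infty$, the first term becomes $(a_n/n)^{1/2}V^{1/\theta}$, and this is sharp up to logarithmic factors when $\rho_n\ge a_n$.
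\end{abstract}

\section{Introduction}

Baseline covariates can sharpen the estimate of the average causal effect (ACE) in a randomized trial. \citet{wager2016} showed that leave-one-out predictions from a general learner may be used for this purpose. They require risk consistency and \emph{jackknife compatibility}, which means that the expected jackknife variance of a prediction tends to zero. No rate is needed in either condition.

\paragraph{}
With a survival outcome the ACE is a function of time, and a confidence band requires a limit theorem for the whole curve. \citet{dai2018} combined leave-one-out adjustment with inverse probability of censoring weighting. Their Theorem 3 asserts weak convergence to a Gaussian process when the two conditions hold at every time, with a bound that does not depend on time. Their proof controls the learner's contribution one time point at a time. It is natural to expect that the gap can be closed, since fitted survival curves are monotone, and monotonicity usually reduces a supremum over time to a maximum over a grid of polynomial size.

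\paragraph{}
Later work does not settle this question. For a bounded number of folds, cross-fitting needs no stability \citep{chernozhukov2018} and yields uniform inference for survival curves \citep{westling2024}. For a scalar target, mean-square stability allows any number of folds \citep{bayle2020}, and related conditions allow no splitting at all \citep{chen2022}. For finitely many cross-validated risks, \citet{kissel2023} use sub-Weibull stability of first and second order, and lose only logarithmic factors in the number of risks. Under a deterministic bound on the effect of one observation, sharp exponential inequalities are now known \citep{bousquet2020,nguyen2026,dewasurendra2026}. We know of no sharp result for a continuum of times under stability that is assumed separately at each time.

\paragraph{}
We give such results for the distance between the adjusted estimator and its oracle version. Let $V$ be the number of folds, $a_n$ the jackknife variance, $\rho_n$ the prediction risk, and $v_n=\min(a_n,\rho_n)$. Under the regularity conditions of Section \ref{sec:cond}, our contributions are as follows. The lower bounds need $V\to\infty$, a continuous covariate and a nondegenerate event distribution.
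\begin{itemize}
\item Apart from a term $o_p(n^{-1/2})$, the worst-case uniform distance is of exact order $(V/n)^{1/2}v_n^{1/3}$. The oracle's functional limit carries over for all learners if and only if $Vv_n^{2/3}\to0$. This disproves Theorem 3 of \citet{dai2018} as stated and gives its sharp replacement.
\item When $v_n\ge1/n$, the same threshold is necessary in a simple trial even for learners whose curves jump only at observed event times. At the parametric rate $v_n=1/n$, the fold size must be of larger order than $n^{1/3}$.
\item If deletion effects have Weibull tails of order $\theta\in[2,\infty)$ and $\rho_n\ge a_n$, the worst case is $(a_n/n)^{1/2}V^{1/\theta}$, up to logarithms and the same negligible term. For leave-one-out adjustment, the price of uniformity is thus polynomial for every finite $\theta$.
\end{itemize}

\paragraph{}
Section 2 introduces the estimators. Section 3 states the conditions and theorems. Section 4 describes the learners that attain the bounds, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

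\section{Method}

\subsection{Notations}
We observe independent copies $\D_i=(Y_i,\Delta_i,Z_i,X_i)$, $i=1,\dots,n$, where $Y_i=T_i\wedge C_i$ and $\Delta_i=\ind(T_i\le C_i)$ for positive event and censoring times. The treatment $Z$ is independent of $X\in\mathbb R^p$, with $\PP(Z=z)=\alpha_z$ and $\alpha=\alpha_1\in(0,1)$. Arm $z$ has $n_z$ members. For $t\in[0,t_0]$ put
\[
\mu^{(z)}(t,x)=\PP(T>t\mid Z=z,X=x),\qquad S_C(t|z,x)=\PP(C>t\mid Z=z,X=x).
\]
The ACE is $\tau_{\rm sp}(t)=\E\{\mu^{(1)}(t,X)-\mu^{(0)}(t,X)\}$. Let $R_i(t)=\ind(C_i>T_i\wedge t)$, and let $\hat\pi_i(t)$ estimate $\pi_i(t)=S_C(T_i\wedge t|Z_i,X_i)$.

We write $\|f\|_\infty$ and $\TV(f)$ for the supremum norm and total variation on $[0,t_0]$, and $\|\cdot\|_q$ for the $L^q(\PP)$ norm. The symbol $\lesssim$ hides constants that depend only on the trial and on $\theta$.

\subsection{Estimation}
A \emph{learner} assigns to a sample from arm $z$ a function $\hat\mu^{(z)}(t,x)\in[0,1]$ that is nonincreasing and right-continuous in $t$. It is jointly measurable, does not depend on the order of the sample, and may use $n$ and $V$ as tuning constants.

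Fix a partition of $\{1,\dots,n\}$ into $V=V_n\in\{2,\dots,n\}$ folds of size $d$ or $d+1$, where $d=\lfloor n/V\rfloor$. Let $B(i)$ be the fold containing $i$. Let $\hat\mu_i^{(z)}(t)$ be the prediction at $(t,X_i)$ when the learner is trained on the members of arm $z$ outside $B(i)$. We study
\begin{equation}\label{eq:est}
\hat\tau(t)=\sum_{z=0}^1(2z-1)\Bigg[\frac1n\sum_{i=1}^n\hat\mu_i^{(z)}(t)+\frac1{n_z}\sum_{i:Z_i=z}\bigg\{\frac{R_i(t)\ind(T_i>t)}{\hat\pi_i(t)}-\hat W_i(t)\hat\mu_i^{(z)}(t)\bigg\}\Bigg],
\end{equation}
with $\hat W_i=1$ or $\hat W_i=R_i/\hat\pi_i$. For $V=n$ these are the estimators $\hat\tau_2$ and $\hat\tau_3$ of \citet{dai2018}. Every result below holds for both choices.

The \emph{oracle} $\tau^\circ$ is \eqref{eq:est} with $\hat\mu_i^{(z)}(t)$ replaced by $\mu^{(z)}(t,X_i)$ and with the same censoring weights. The cost of learning the adjustment is
\[
r(t)=\hat\tau(t)-\tau^\circ(t).
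\]

\section{Main results}

\subsection{Regularity Conditions}\label{sec:cond}

\begin{condition}\label{c:trial}\textbf{(Trial and weights)}
$T$ and $C$ are independent given $(Z,X)$. The function $S_C(\cdot|z,x)$ is continuous, with $S_C(t_0|z,x)\ge\delta>0$. The function $\mu^{(z)}(\cdot,x)$ is Lipschitz on $[0,t_0]$, uniformly in $z$ and $x$. Finally, $\max_i\|\hat\pi_i-\pi_i\|_\infty=O_p(n^{-1/2})$.
\end{condition}

For the next three conditions, let $\hat\mu^{(z)}_{[m]}$ be trained on the first $m$ terms of an independent sequence from arm $z$. The \emph{deletion effect} is $\nabla_m=\hat\mu^{(z)}_{[m]}-\hat\mu^{(z)}_{[m-1]}$. The conditions are imposed for both arms, all large $n$ and all $m\in[\kappa n,n]$, where $\kappa=\min(\alpha_0,\alpha_1)/4$. Throughout, $\rho_n$ and $a_n$ are positive sequences tending to zero, and $v_n=\min(a_n,\rho_n)$.

\begin{condition}\label{c:risk}\textbf{(Risk consistency)}
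For $X$ independent of the training sample,
\[
\sup_t\E\{\hat\mu^{(z)}_{[m]}(t,X)-\mu^{(z)}(t,X)\}^2\le\rho_n .
\]
\end{condition}

\begin{condition}\label{c:jack}\textbf{(Jackknife compatibility)}
$\sup_{t,x}\,n\,\E\nabla_m(t,x)^2\le a_n$.
\end{condition}

By symmetry, $m\E\nabla_m^2$ is the expected sum of the $m$ squared deletion effects. Condition \ref{c:jack} is therefore Condition 5 of \citet{dai2018} at the relevant training sizes, up to a constant. Their Condition 6 asks that the sum of the squared in-sample errors tend to zero in mean. We use the usual prediction risk, and our counterexample will also satisfy their version.

\begin{condition}\label{c:tail}\textbf{(Light tails)}
For a fixed $\theta\in[2,\infty)$ and all $q\ge2$,
\[
\sup_{t,x}\|\nabla_m(t,x)\|_q\le(q/2)^{1/\theta}(a_n/n)^{1/2}.
\]
\end{condition}

Taking $q=2$ recovers Condition \ref{c:jack}. The case $\theta=2$ is sub-Gaussian stability, and a deterministic bound corresponds to $\theta=\infty$. The last condition is used only for lower bounds.

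\begin{condition}\label{c:nondeg}\textbf{(Nondegeneracy)}
Some coordinate of $X$ has a continuous distribution. There are $c_1>0$ and $0\le t_1<t_2\le t_0$ such that $\mu^{(1)}(t,x)+c_1t$ is nonincreasing on $[t_1,t_2]$ for every $x$.
\end{condition}

One example is the \emph{reference trial}, in which $X,Z,T,C$ are independent, $X$ is uniform on $[0,1]$, and $T$ and $C$ are unit exponential.

\subsection{Asymptotics}
We first bound $r$ under jackknife compatibility (Theorem \ref{t:upper}), show that the bound is attained (Theorem \ref{t:lower}), and deduce the threshold for weak convergence (Theorem \ref{t:iff}). We then turn to light tails (Theorem \ref{t:tail}).

\begin{theorem}\label{t:upper}
Under Conditions \ref{c:trial}--\ref{c:jack}, $r(t)=o_p(n^{-1/2})$ for each fixed $t$, and
\[
\sqrt n\,\|r\|_\infty=O_p\big(V^{1/2}v_n^{1/3}\big)+o_p(1).
\]
\end{theorem}

The statement for fixed $t$ is the known part \citep{wager2016,dai2018}. Call a learner a \emph{step learner} if its curves are constant between the observed event times of its training sample. Cox models with the Breslow estimator and survival forests have this form.

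\begin{theorem}\label{t:lower}
Assume Conditions \ref{c:trial} and \ref{c:nondeg}, and let $V\to\infty$.
\begin{enumerate}
\item[(a)] There are $c>0$ and a learner satisfying Conditions \ref{c:risk} and \ref{c:jack} such that
\[
\PP\big(\sqrt n\,\|r\|_\infty\ge cV^{1/2}v_n^{1/3}\big)\to1 .
\]
\item[(b)] In the reference trial, if $v_n\ge1/n$, there are $c>0$ and a step learner satisfying Conditions \ref{c:risk} and \ref{c:jack} such that
\[
\liminf_n\PP\big[\sqrt n\,\|r\|_\infty\ge c\min\{V^{1/2}v_n^{1/3},(na_n)^{1/2}\}\big]\ge1/2 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:iff}
Assume Conditions \ref{c:trial} and \ref{c:nondeg}, and suppose that $\sqrt n(\tau^\circ-\tau_{\rm sp})$ converges weakly in $\ell^\infty[0,t_0]$ to a tight limit. Then $\sqrt n(\hat\tau-\tau_{\rm sp})$ converges weakly to a tight limit for every learner satisfying Conditions \ref{c:risk} and \ref{c:jack} if and only if
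\[
Vv_n^{2/3}\to0 .
\]
In that case the two limits agree. In the reference trial with $v_n\ge1/n$, the equivalence also holds within the class of step learners.
\end{theorem}

For leave-one-out adjustment the requirement is $v_n=o(n^{-3/2})$, which is smaller than the variance of a regular parametric estimator.

\paragraph{A counterexample to the original statement.}
Take the reference trial with known weights, $V=n$ and $a_n=\rho_n=n^{-6/5}$. The learner of Theorem \ref{t:lower}(a) is uniformly consistent. By \eqref{eq:ex1} below, it satisfies Conditions 5 and 6 of \citet{dai2018} as printed, with $a(m)$ a multiple of $m^{-1/5}$. Their Conditions 1 and 3 also hold, the latter with zero influence function. The learner that returns the truth satisfies all these conditions too. Their Theorem 3, applied to both learners, would give $\|r\|_\infty=O_p(n^{-1/2})$. In fact $\|r\|_\infty\ge cn^{-2/5}$ with probability tending to one.

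\paragraph{}
Condition \ref{c:jack} controls only two moments, so one might attribute the failure to heavy tails. The next theorem shows how much lighter tails can achieve.

\begin{theorem}\label{t:tail}
Assume Condition \ref{c:trial} and fix $\theta\in[2,\infty)$.
\begin{enumerate}
\item[(a)] Under Conditions \ref{c:risk} and \ref{c:tail},
\[
\sqrt n\,\|r\|_\infty=O_p\big(a_n^{1/2}V^{1/\theta}\log^3n\big)+o_p(1).
\]
\item[(b)] If Condition \ref{c:nondeg} holds, $V\to\infty$ and $\rho_n\ge a_n$, there are $c>0$ and a learner satisfying Conditions \ref{c:risk} and \ref{c:tail} such that
\[
\PP\big(\sqrt n\,\|r\|_\infty\ge c\,a_n^{1/2}V^{1/\theta}/\log^3V\big)\to1 .
\]
\end{enumerate}
\end{theorem}

For $V=n$ and $\rho_n=a_n=n^{-\beta}$, the remainder is uniformly negligible for all such learners if $\beta>2/\theta$, and not if $\beta<2/\theta$. Under sub-Gaussian stability, $\|r\|_\infty$ can be of order $a_n^{1/2}$ up to logarithms. This is the order of the Efron--Stein bound on the standard deviation of a single prediction.

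\section{Examples}\label{sec:ex}

Both learners return the truth in the control arm. In the treated arm they return
\begin{equation}\label{eq:form}
\hat\mu^{(1)}(t,x)=\mu^{(1)}(t,x)+b\{\Lambda_I(t)-H(t,x)\}.
\end{equation}
Here $I\subset[t_1,t_2]$ is an interval of length at least $b/c_1$, $\Lambda_I$ is the uniform distribution function on $I$, and $H(\cdot,x)$ is the distribution function of a law on $I$. Intervals used in the constructions are closed on the left and open on the right. By Condition \ref{c:nondeg}, \eqref{eq:form} is nonincreasing with values in $[0,1]$. It equals $\mu^{(1)}$ outside $I$ and is within $b$ of $\mu^{(1)}$ everywhere. On an empty sample the learners return the truth.

Apply the probability integral transform to the continuous covariate and split its binary digits. This gives a fair sign $s(X)$, uniform variables $u_1(X),u_2(X)$ on $[0,1]$, and fair bits $\beta_{jk}(X)\in\{0,1\}$, all independent. For a training sample $\mathcal S$ put
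\[
\zeta=\exp\Big\{\ii\,d^{-1/2}\sum_{i\in\mathcal S}s(X_i)\Big\},\qquad \ii=\sqrt{-1}.
\]
The \emph{probe} on an interval $J$ is the distribution function
\[
H_J(t,x)=\begin{cases}
0&\text{to the left of }J,\\
\{1+s(x)\operatorname{Re}\zeta\}/4&\text{on the first half of }J,\\
\{3+s(x)\operatorname{Im}\zeta\}/4&\text{on the second half of }J,\\
1&\text{to the right of }J.
\end{cases}
\]
Deleting one observation changes $H_J$ by at most $d^{-1/2}\ind(t\in J)$. Inside $J$, the probe aligns the errors of different folds. It is a smooth relative of the parity examples for cross-validation \citep{kearns1999,blum1999}; see \citet{nachum2025} for rules whose $V$-fold error is as large as that of one fold. The task here is to place $J$ so that most folds agree on its position, while any fixed time is very unlikely to lie in it.

\paragraph{Example 1: one observation chooses the position.}
Let $i^*$ minimize $u_1(X_i)$ over the training sample, with ties broken by the smaller $u_2$. Put
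\[
U=t_1+(t_2-t_1)u_2(X_{i^*})/2,\qquad I=[U,U+b/c_1),\qquad J=[U,U+\ell),
\]
where $\ell\le b/c_1\le(t_2-t_1)/2$. Use \eqref{eq:form} with $H=H_J$.

\paragraph{Example 2: a sequence of votes chooses the position.}
Example 1 has heavy-tailed deletion effects, since deleting $i^*$ moves the whole window. We now locate the probe in stages. Later stages are more sensitive, but are less likely to affect any given time. For large $V$ set
\[
\epsilon=(\log V)^{-2},\quad L=\lfloor\log_2(\epsilon^3V)\rfloor,\quad K_j=\lceil\exp(2^j)\rceil,\quad g_j=\big\lceil\epsilon(n/2^j)^{1/2}\big\rceil\quad(1\le j\le L).
\]
For $k\le K_j$ define
\[
N_{jk}=\sum_{i\in\mathcal S}\beta_{jk}(X_i),\qquad
\chi_{jk}=\min\Big\{1,\ \big(N_{jk}-\max_{k'\ne k}N_{jk'}\big)_+/g_j\Big\}.
\]
The vector $\chi_j=(\chi_{jk})_k$ has at most one nonzero entry.

The interval of level $0$ is $I=[t_1,t_2)$. Each interval $J$ of level $j-1$ is cut into $K_j$ equal intervals $J_1,\dots,J_{K_j}$ of level $j$. At level $L$ put $\tilde H_J=H_J$, and at level $j-1$ put
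\begin{equation}\label{eq:tree}
\tilde H_J=\Lambda_J+\sum_{k\le K_j}\chi_{jk}(\tilde H_{J_k}-\Lambda_J).
\end{equation}
This is a mixture of distribution functions on $J$. Use \eqref{eq:form} with $H=\tilde H_I$.

Stabilizing a selection through its margin is familiar from differential privacy \citep{dwork2009}. \citet{dewasurendra2026} applies ramps to a multiscale family of random features to bound generalization tails from below. In \eqref{eq:tree} the selections are nested in time, which keeps the curve monotone while the sensitivity grows from level to level.

\section{Discussion}
Jackknife compatibility is enough at a fixed time, but gives little protection for the curve. The uniform bound in Theorem \ref{t:upper} uses it only to bound the variance of a prediction, and Theorem \ref{t:lower} shows that no better use is possible. If nothing more is known about the learner, bands should be based on few enough folds that $Vv_n^{2/3}\to0$.

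\paragraph{}
Our learners are worst cases built from the true survival function. They show what the conditions imply. They do not show that a particular forest or penalized regression fails, and such methods may be valid for reasons that the conditions do not express.

\paragraph{}
We have not determined the logarithmic factors in Theorem \ref{t:tail}. For step learners we obtain the threshold under Condition \ref{c:jack}, but not the exact rate beyond it. Example 2 uses extremely fine time scales and is not a step learner.

\appendix
\section{Additional proofs}

\subsection*{Preliminaries}
Besides symmetrization, Dudley's entropy bound and the Efron--Stein inequality, we use two published inequalities.
\begin{itemize}
\item For martingale differences $\xi_j$ and $q\ge2$, $\|\sum_j\xi_j\|_q^2\le(q-1)\sum_j\|\xi_j\|_q^2$ \citep{rio2009}.
\item If the event $\mathcal A_B$ is determined by the data outside fold $B$, then $\PP(\bigcap_B\mathcal A_B)\le\prod_B\PP(\mathcal A_B)^{1/(V-1)}$. This is the Loomis--Whitney inequality for product measures \citep{finner1992}.
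\end{itemize}

Fix an arm $z$ and omit it from the notation. Let $F^B(t,x)$ be the fit outside fold $B$, and let $e_i(t)=F^{B(i)}(t,X_i)-\mu(t,X_i)$. For $G\subset\{1,\dots,n\}$, the operator $\E_G$ integrates out $(\D_i)_{i\in G}$ with $(t,x)$ held fixed. Put
\[
A_i(t)=1-\ind(Z_i=z)W_i(t)/\alpha_z,
\]
where $W_i=1$ or $W_i=R_i/\pi_i$ according to the estimator. Then $\E\{A_i(t)\mid X_i\}=0$ and $\|A_i\|_\infty+\TV(A_i)\lesssim1$. By Condition \ref{c:trial} and $n_z/n-\alpha_z=O_p(n^{-1/2})$, the contribution of arm $z$ to $r$ is, up to sign and uniformly in $t$,
\begin{equation}\label{eq:red}
\frac1n\sum_iA_i(t)e_i(t)+O_p(n^{-1/2})\,\frac1n\sum_i\|e_i\|_\infty .
\end{equation}

With probability tending to one, all training samples have size at least $m_0=\lceil\kappa n\rceil$. For the upper bounds we may therefore redefine the learner on smaller samples. We let it return its expected output after the sample has been completed to size $m_0$ by fresh observations. By Jensen's inequality, Condition \ref{c:risk} then holds for all $m\le n$. For $m\le m_0$, the new deletion effect is a conditional expectation of the effect of replacing one observation in $\hat\mu_{[m_0]}$, so its $L^q$ norm is at most $2\|\nabla_{m_0}\|_q$. Conditioning on the treatments, we conclude that deleting or resampling any $\D_j$ changes $F^B(t,x)$ by
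\begin{equation}\label{eq:stab}
\lesssim(a_n/n)^{1/2}\ \text{in }L^2\text{ (Condition \ref{c:jack})},\qquad
\lesssim q^{1/\theta}(a_n/n)^{1/2}\ \text{in }L^q\text{ (Condition \ref{c:tail})}.
\end{equation}

Monotonicity and a grid of $k\ge2$ equally spaced times give $\E\|e_i\|_\infty^2\lesssim k\rho_n+k^{-2}$. Hence $\max_i\E\|e_i\|_\infty^2\to0$ under Condition \ref{c:risk}, and the second term of \eqref{eq:red} is $o_p(n^{-1/2})$.

\begin{lemma}\label{l:bv}
Let $h_i(t,x)$, $i\in G$, be right-continuous in $t$ and determined by the data outside $G$. Suppose that $\E\|h_i(\cdot,X_i)\|_\infty^2\le\eta^2$ and $\E[\|h_i(\cdot,X_i)\|_\infty\TV\{h_i(\cdot,X_i)\}]\le w$. Then
\[
\E\Big\|\sum_{i\in G}A_i\,h_i(\cdot,X_i)\Big\|_\infty\lesssim\big\{|G|\,\eta^2\log(2+w/\eta^2)\big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Given the data outside $G$, the functions $f_i=A_ih_i(\cdot,X_i)$ are independent and centered. By symmetrization it suffices to bound their sum with independent random signs. Let $\hat\eta^2$ and $\hat w$ be the averages over $G$ of $\|f_i\|_\infty^2$ and $\|f_i\|_\infty\TV(f_i)$. Then $\E\hat\eta^2\lesssim\eta^2$ and $\E\hat w\lesssim w+\eta^2$. For $s<t$,
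\[
\frac1{|G|}\sum_i\{f_i(t)-f_i(s)\}^2\le\Psi(t)-\Psi(s),\qquad
\Psi(t)=\frac2{|G|}\sum_i\|f_i\|_\infty\TV(f_i|_{[0,t]}).
\]
So the covering number at radius $u$ in the empirical $L^2$ metric is at most $1+2\hat w/u^2$. Dudley's bound for the expectation over the signs is a constant times
\[
|G|^{1/2}\int_0^{\hat\eta}\{\log(2+2\hat w/u^2)\}^{1/2}\,du\lesssim\{|G|\,\hat\eta^2\log(2+\hat w/\hat\eta^2)\}^{1/2}.
\]
The map $(y,w)\mapsto y\log(2+w/y)$ is concave and increasing in each argument. Jensen's inequality finishes the proof.
\end{proof}

Apply Lemma \ref{l:bv} with $G=\{1,\dots,n\}$ to the deterministic functions $\E F^{B(i)}-\mu$. We may take $w=2$ and, by Jensen's inequality, $\eta^2=\max_i\E\|e_i\|_\infty^2\to0$. Thus
\begin{equation}\label{eq:mean}
\E\Big\|\sum_iA_i\,(\E F^{B(i)}-\mu)(\cdot,X_i)\Big\|_\infty=o(n^{1/2}).
\end{equation}

\subsection*{Proof of Theorem \ref{t:upper}:}
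Fix $t$ and put $f_i=A_i(t)e_i(t)$. Let $f_i^{-j}$ be $f_i$ computed with $j$ removed from the training data. Both $f_i$ and $f_i^{-j}$ have mean zero given all observations other than $\D_i$. Hence, for $i\ne j$,
\[
|\E f_if_j|=|\E(f_i-f_i^{-j})(f_j-f_j^{-i})|\lesssim a_n/n .
\]
It follows that $\E(\sum_if_i)^2\lesssim n(\rho_n+a_n)$, which proves the claim for fixed $t$.

The uniform bound rests on the next lemma. Its exponent is that of the classical comparison between the Kolmogorov and Cram\'er--von Mises distances. Cutting the error into layers avoids a logarithmic loss.

\begin{lemma}\label{l:layer}
Let $(M,v)$ be either $(\E F^B,a_n)$ or $(\mu,\rho_n)$, and let $h=F^B-M$. Then
\[
\E\Big\|\sum_{i\in B}A_i\,h(\cdot,X_i)\Big\|_\infty\lesssim d^{1/2}v^{1/3}.
\]
\end{lemma}

\begin{proof}
For $\lambda\in\{1/2,1/4,\dots\}$ let $\phi_\lambda(u)=\operatorname{sign}(u)\min\{(|u|-\lambda)_+,\lambda\}$, so that $h=\sum_\lambda\phi_\lambda(h)$. Take times $s_1<\dots<s_k$. Add artificial times $s_0$ and $s_{k+1}$, with $F^B=M=1$ at the first and $F^B=M=0$ at the second. Put $\delta_j(x)=M(s_j,x)-M(s_{j+1},x)$.

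Since $F^B$ is nonincreasing, $h(s_{j+1},x)-h(s_j,x)\le\delta_j(x)$. The function $\phi_\lambda$ is nondecreasing, $1$-Lipschitz and zero on $[-\lambda,\lambda]$. Therefore
\[
\big[\phi_\lambda\{h(s_{j+1},x)\}-\phi_\lambda\{h(s_j,x)\}\big]_+\le\delta_j(x)\,\frac{h(s_j,x)^2+h(s_{j+1},x)^2}{\lambda^2}.
\]
At $x=X_i$ with $i\in B$, the sum of the right side over $j$ has expectation $\lesssim v/\lambda^2$. In the first case this holds because $\sum_j\delta_j(x)=1$ and, by \eqref{eq:stab} and Efron--Stein, $\E h(s,x)^2\lesssim a_n$ for every $x$. In the second case, $\sum_j\sup_x\delta_j(x)\lesssim1$ and Condition \ref{c:risk} applies.

The sequence $\phi_\lambda\{h(s_j,X_i)\}$ starts and ends at zero. Its total variation and its largest absolute value are thus at most twice the sum of its positive increments. Refining the grid and using right-continuity, we find that $f=\phi_\lambda\{h(\cdot,X_i)\}$ satisfies $\E\{\|f\|_\infty+\TV(f)\}\lesssim v/\lambda^2$. Also $\|f\|_\infty\le\lambda$. Lemma \ref{l:bv} applies with $\eta^2$ and $w$ constant multiples of $\min(\lambda^2,v/\lambda)$ and $v/\lambda$. Summing over layers gives a constant times
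\[
d^{1/2}\Big[\sum_{\lambda^3\le v}\lambda\{\log(2+v/\lambda^3)\}^{1/2}+\sum_{\lambda^3>v}(v/\lambda)^{1/2}\Big]\lesssim d^{1/2}v^{1/3}.\qedhere
\]
\end{proof}

Sum Lemma \ref{l:layer} over the folds and use $Vd^{1/2}\le(nV)^{1/2}$. If $\rho_n\le a_n$, take $M=\mu$. Otherwise take $M=\E F^B$ and add \eqref{eq:mean}. In both cases \eqref{eq:red} gives the theorem. \qed

\subsection*{Proof of Theorem \ref{t:lower}:}
We first compute the effect of a probe. Let $\zeta_B$ be $\zeta$ for the treated individuals outside $B$. In both examples the fit outside $B$ has the form
\[
\mu^{(1)}(t,x)+b\{y_B(t)+w_B(t)s(x)\},\qquad|y_B|\le1,\quad|w_B|\le1,
\]
where $y_B$ and $w_B$ are determined by $\mathcal X=(X_i,Z_i)_{i\le n}$.

\begin{lemma}\label{l:probe}
Consider either example, with $V\to\infty$. Let $I$ and $J$ be intervals determined by $\mathcal X$. Suppose that for all but $o_p(V)$ exceptional folds, the fit outside the fold is \eqref{eq:form} with this $I$ and with $H$ the probe on this $J$. Let $t'$ and $t''$ be the midpoints of the two halves of $J$. Then, with probability tending to one,
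\[
\sqrt n\max\{|r(t')|,|r(t'')|\}\ge(1-\alpha)\,bV^{1/2}/32 .
\]
\end{lemma}

\begin{proof}
Write $s_i=s(X_i)$ and put
\[
P_B=\sum_{i\in B}(1-Z_i/\alpha),\qquad Q_B=\sum_{i\in B}(1-Z_i/\alpha)s_i .
\]
Let $t\in\{t',t''\}$. Given $\mathcal X$, the terms $Z_i\{1-W_i(t)\}e_i(t)$ are independent, centered and $O(b)$. Together with \eqref{eq:red}, this gives
\[
n\,r(t)=b\sum_B\{y_B(t)P_B+w_B(t)Q_B\}+O_p(bn^{1/2}).
\]
For nonexceptional folds, $y_B(t)$ does not depend on $B$, and $w_B(t')+\ii w_B(t'')=-\zeta_B/4$. We may use these values for the exceptional folds too. Indeed $\sum_B(P_B^2+Q_B^2)=O_p(n)$, so by Cauchy--Schwarz the resulting error is $o_p\{b(nV)^{1/2}\}$. Since $\sum_BP_B=O_p(n^{1/2})$,
\[
n\{r(t')+\ii r(t'')\}=-\frac b4\sum_B\zeta_BQ_B+o_p\{b(nV)^{1/2}\}.
\]

Let $\omega=d^{-1/2}$. Removing the common factor $\exp(\ii\omega\sum_{j\le n}Z_js_j)$ gives
\[
\Big|\sum_B\zeta_BQ_B\Big|=\Big|\sum_BQ_B\exp\Big(-\ii\omega\sum_{j\in B}Z_js_j\Big)\Big| .
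\]
The sum on the right has independent terms and variance $O(n)$. Because $\E\{(1-Z_i/\alpha)s_i\exp(-\ii\omega Z_is_i)\}=\ii(1-\alpha)\sin\omega$, its mean is
\[
\ii(1-\alpha)\sin\omega\sum_B|B|\,(1-\alpha+\alpha\cos\omega)^{|B|-1}.
\]
Here $\sin\omega\ge\omega/2$, and each power is at least $\{1-1/(2d)\}^d\ge1/2$. The mean therefore has modulus at least $(1-\alpha)(nV)^{1/2}/4$. The claim follows since $16\sqrt2<32$.
\end{proof}

\paragraph{Part (a).}
Use Example 1. The position $U$ is uniform on a fixed interval and independent of $i^*$. Hence $\PP(t\in I)\lesssim b$ and $\PP(t\in J)\lesssim\ell$, also given $i^*$. The same holds for the sample without its last member. That member is $i^*$ with probability $1/m$. In that event $|\nabla_m|\le2b$, and $\nabla_m=0$ outside the two windows $I$. Otherwise only $\zeta$ changes. Thus, for $1\le m\le n$ and all $t$,
\begin{equation}\label{eq:ex1}
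\E\sup_x\{\hat\mu_{[m]}^{(1)}(t,x)-\mu^{(1)}(t,x)\}^2\lesssim b^3,\qquad
\E\sup_x\nabla_m(t,x)^2\lesssim\frac{b^3}m+\frac{b^2\ell}d .
\end{equation}
Take $\ell=b/(c_1n)$ and $b=c_2v_n^{1/3}$ with $c_2>0$ small. Then Conditions \ref{c:risk} and \ref{c:jack} hold. Let $I$ and $J$ be computed from the whole treated arm. Only the fold containing $i^*$ is exceptional, and Lemma \ref{l:probe} proves (a).

\paragraph{Part (b).}
Let $\tilde\mu$ be the learner of Example 1 with
\[
\ell=K/n,\qquad b=c_2\min\{v_n^{1/3},(a_nd/K)^{1/2}\},
\]
where $K\ge1$ is a constant chosen below. Since $v_n\ge1/n$, we have $b\ge c_2(Kn)^{-1/2}$, so $\ell\le b/c_1$ for large $n$. Let $t_{[m]}$ be the last observed event time in $[0,t]$ among the first $m$ training observations, or $0$ if there is none. In both arms use the step learner $\hat\mu_{[m]}(t,x)=\tilde\mu_{[m]}(t_{[m]},x)$.

In the reference trial the outcomes are independent of the covariates, so \eqref{eq:ex1} holds for $\tilde\mu$ conditionally on the outcomes. Observed event times have a subdensity bounded above and below on $[0,t_0]$, so $m(t-t_{[m]})$ has an exponential tail. For $m\ge\kappa n$ the risk is therefore $\lesssim b^3+n^{-2}$. Next write
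\[
\nabla_m=\{\tilde\mu_{[m]}(t_{[m]},x)-\tilde\mu_{[m-1]}(t_{[m]},x)\}+\{\tilde\mu_{[m-1]}(t_{[m]},x)-\tilde\mu_{[m-1]}(t_{[m-1]},x)\}.
\]
The first term is controlled by \eqref{eq:ex1}. The second vanishes unless observation $m$ has an event in $(t_{[m-1]},t]$, which has probability at most $1/m$. The part of it due to $\mu$ has second moment $\lesssim\E(t-t_{[m-1]})^3\lesssim n^{-3}$. The part due to $\tilde\mu-\mu$ has second moment $\lesssim b^3/n$. Hence $n\E\nabla_m^2\lesssim b^3+Kb^2/d+n^{-2}$. Conditions \ref{c:risk} and \ref{c:jack} follow for small $c_2$ and large $n$.

It remains to compare $\hat\mu$ with $\tilde\mu$ at $t'$ and $t''$, with $J$ computed from the whole treated arm. Divide the folds into two groups, each with at least $n/3$ individuals. Choose $K$ so large that, for large $n$ and with probability at least $3/4$, each group has a treated event in the first quarter of $J$ and another in the third quarter. On this event, for every fold, rounding down keeps $t'$ and $t''$ in their halves of $J$. The nonexceptional treated-arm predictions then change by $O(K/n)$. The same is true for the exceptional fold when its own window misses $J$, which has probability $1-O(b)$. Using the two groups in the same way, the control-arm predictions change by $O_p(1/n)$, uniformly over folds.

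So $r(t')$ and $r(t'')$ change by $O_p(1/n)$, which is $o_p\{b(V/n)^{1/2}\}$. Lemma \ref{l:probe} for $\tilde\mu$ and the inequality $dV\ge n/2$ prove (b). \qed

\subsection*{Proof of Theorem \ref{t:iff}:}
If $Vv_n^{2/3}\to0$, Theorem \ref{t:upper} gives $\sqrt n\|r\|_\infty=o_p(1)$, so the two processes have the same limit.

Otherwise $Vv_n^{2/3}$ is bounded away from zero along a subsequence, and $V\to\infty$ there. Use the learner of Theorem \ref{t:lower}(a) along this subsequence, and take $b=0$ for the other $n$. Suppose that $\sqrt n(\hat\tau-\tau_{\rm sp})$ had a tight weak limit. Then $\sqrt n\,r$ would be asymptotically tight, as a difference of two asymptotically tight sequences. Its finite-dimensional distributions tend to zero by Theorem \ref{t:upper}. Asymptotic tightness and finite-dimensional convergence imply weak convergence \citep[Theorem 1.5.4]{vdv1996}, so $\sqrt n\|r\|_\infty=o_p(1)$. This contradicts Theorem \ref{t:lower}(a). For step learners use Theorem \ref{t:lower}(b) and $na_n\ge1$. \qed

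\subsection*{Proof of Theorem \ref{t:tail}:}
\paragraph{Part (a).}
Put
\[
Q=8V\log n,\qquad\sigma=Q^{1/\theta}\max\{(a_n/n)^{1/2},n^{-2}\}.
\]
The main step passes from fixed times to the supremum. We use a grid of about $e^Q$ times, which costs the factor $Q^{1/\theta}$. A large drop of the fitted curve between grid points would remain visible after any one fold is integrated out. The Loomis--Whitney inequality shows that this is too unlikely to occur in any cell.

\begin{lemma}\label{l:lw}
Under Condition \ref{c:tail}, fix $x$ and a fold $B_0$, and let $F=F^{B_0}(\cdot,x)$. For every index set $G$ with $|G|\ge d$,
\[
\E\|F-\E_GF\|_\infty^2\lesssim\sigma^2|G|\log n .
\]
\end{lemma}

\begin{proof}
By right-continuity it suffices to bound the maximum over an arbitrary finite set $\mathbb T$ of times. For a nonincreasing $[0,1]$-valued function $M$ on a finite set, call the nonempty level sets of $\lfloor NM\rfloor$ its \emph{$N$-cells}. There are at most $N+1$ of them. Each consists of consecutive points, and $M$ varies by at most $1/N$ on each.

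\emph{Step 1: a fine deterministic grid.} Let $N=\lceil e^Q\rceil$. Let $\mathbb T'$ consist of the first and last points of the $N$-cells of $\E F$ on $\mathbb T$. Let $F^{(j)}$ be $F$ with $\D_j$ resampled. By \eqref{eq:stab} with $q=Q$,
\[
\Big\|\max_{\mathbb T'}|F-F^{(j)}|\Big\|_Q\lesssim(2N+2)^{1/Q}\sigma\lesssim\sigma .
\]

\emph{Step 2: concentration on the grid.} Let $q=\log n$, so that $2\le q\le Q$ for large $n$. Let $t\in\mathbb T'$ be any time determined by the data outside $G$. Reveal the observations in $G$ one at a time. The martingale differences of $F(t)-\E_GF(t)$ are conditional expectations of $F(t)-F^{(j)}(t)$. Step 1 and Rio's inequality give $\|F(t)-\E_GF(t)\|_q\lesssim\sigma(q|G|)^{1/2}$.

Apply this to the endpoints of the $n^2$-cells of $\E_GF$ on $\mathbb T'$. There are at most $2n^2+2$ of them, and they are determined by the data outside $G$. By monotonicity, the maximum of $|F-\E_GF|$ over $\mathbb T'$ exceeds its maximum over these endpoints by at most $n^{-2}\le\sigma$. Since $(2n^2+2)^{1/q}\lesssim1$, there is a constant $c_3\ge1$ with
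\begin{equation}\label{eq:grid}
\Big\|\max_{\mathbb T'}|F-\E_GF|\Big\|_{\log n}\le c_3\,\sigma(|G|\log n)^{1/2}.
\end{equation}

\emph{Step 3: drops between grid points.} Put $\lambda=e^5c_3\sigma(2d\log n)^{1/2}\ge n^{-2}$. By \eqref{eq:grid} and Markov's inequality, the event
\[
\mathcal E=\Big\{\max_{\mathbb T'}|F-\E_BF|\le\lambda\ \text{ for every fold }B\Big\}
\]
has probability at least $1-n^{-4}$. Let $J_k\ge0$ be the drop of $F$ from the first to the last point of the $k$th cell of Step 1, so that $\E J_k\le1/N$. On $\mathcal E$, the inequality $J_k\ge3\lambda$ implies $\E_BJ_k\ge\lambda$ for every fold $B$. The event $\{\E_BJ_k\ge\lambda\}$ is determined by the data outside $B$ and has probability at most $1/(N\lambda)$. The Loomis--Whitney inequality and a union bound give
\[
\PP\Big(\mathcal E,\ \max_kJ_k\ge3\lambda\Big)\le(N+1)(N\lambda)^{-V/(V-1)}\le2n^4N^{-1/(V-1)}\le2n^{-4}.
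\]
Since $J_k\le1$, it follows that $\|\max_kJ_k\|_2\le3\lambda+2n^{-2}\le5\lambda$.

Finally, monotonicity of $F$ and $\E_GF$ gives
\[
\max_{\mathbb T}|F-\E_GF|\le\max_{\mathbb T'}|F-\E_GF|+\max_kJ_k .
\]
The lemma follows from \eqref{eq:grid} and $|G|\ge d$.
\end{proof}

We finish with the dyadic decomposition of \citet{bousquet2020}. Arrange the folds as the leaves of a binary tree of depth $\lceil\log_2V\rceil$. Identify each node with the union $G$ of the folds below it, and write $G'$ for its parent. Since $\E_BF^B=F^B$, telescoping gives
\[
\sum_iA_i\,(F^{B(i)}-\E F^{B(i)})(\cdot,X_i)=\sum_{G\ne{\rm root}}\ \sum_{i\in G}A_i\,h_{G,i}(\cdot,X_i),\qquad h_{G,i}=(\E_G-\E_{G'})F^{B(i)}.
\]
The function $h_{G,i}=\E_G(F^{B(i)}-\E_{G'}F^{B(i)})$ is determined by the data outside $G$. It is bounded by $1$ and has total variation at most $2$. By Lemma \ref{l:lw} and Jensen's inequality, Lemma \ref{l:bv} applies with $w=2$ and $\eta^2$ a constant multiple of $\sigma^2|G'|\log n$. As $\sigma\ge n^{-2}$, the inner sum has expected supremum $\lesssim\sigma|G'|\log n$.

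Now $\sum_{G\ne{\rm root}}|G'|\le2n\lceil\log_2V\rceil$, so the whole sum has expected supremum $\lesssim n\sigma\log^2n$. With \eqref{eq:red} and \eqref{eq:mean}, we obtain
\[
\sqrt n\,\|r\|_\infty=O_p(n^{1/2}\sigma\log^2n)+o_p(1).
\]
Since $\theta\ge2$ and $V\le n$, we have $n^{1/2}\sigma\log^2n\lesssim a_n^{1/2}V^{1/\theta}\log^{5/2}n+o(1)$. This proves (a).

\paragraph{Part (b).}
Use Example 2 with $b=c_4\,\epsilon^{3/2}a_n^{1/2}V^{1/\theta-1/2}$, where $c_4\in(0,1)$ is small. Condition \ref{c:risk} holds because $b^2\le a_n\le\rho_n$.

\emph{Step 1: tails of the deletion effect.} Fix $t\in I$, since otherwise $\nabla_m=0$. Let $k_1,\dots,k_L$ be the indices of the nested intervals containing $t$. A prime denotes a quantity computed after deleting one observation. Each margin changes by at most $1$, and $\chi_j$ and $\chi_j'$ have at most one nonzero entry each. Hence
\begin{equation}\label{eq:chi}
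\sum_k|\chi_{jk}-\chi'_{jk}|\le2/g_j .
\end{equation}
If $t\notin J_k$, then $\tilde H_{J_k}(t,x)$ is $0$ or $1$ and does not depend on the data. So for the interval $J$ of level $j-1$ containing $t$, \eqref{eq:tree} gives
\[
|\tilde H_J-\tilde H_J'|(t,x)\le2/g_j+\chi_{jk_j}\,|\tilde H_{J_{k_j}}-\tilde H'_{J_{k_j}}|(t,x).
\]
Let $D\in\{0,\dots,L\}$ be the largest number such that $\chi_{jk_j}>0$ for all $j\le D$. Iterating, and using $1/d\le2V/n\le2^{L+2}/(\epsilon^3n)$, we find
\[
|\nabla_m(t,x)|\le b\Big\{\sum_{j\le\min(D+1,L)}\frac2{g_j}+\frac{\ind(D=L)}{d^{1/2}}\Big\}\lesssim\frac{b\,2^{D/2}}{\epsilon^{3/2}n^{1/2}} .
\]
By symmetry among the $K_j$ candidates, $\PP(D\ge j)\le1/K_j\le\exp(-2^j)$ for $1\le j\le L$. Also $2^D\le V$. Therefore
\[
\|2^{D/2}\|_q\lesssim\min(q,V)^{1/2}\le q^{1/\theta}V^{1/2-1/\theta},
\]
and Condition \ref{c:tail} holds for small $c_4$.

\emph{Step 2: every vote has a clear winner.} Fix $m\in[\kappa n,n]$ and a level $j$. Write $K=K_j$ and $g=g_j$. Let $f$ and $\Phi$ be the mass and distribution functions of the binomial law with parameters $m$ and $1/2$, and let $N^*=\max_kN_{jk}$. The vector $\chi_j$ is a coordinate unit vector exactly when the winner leads by at least $g$. Since $\PP(N^*=y)\le Kf(y)\Phi(y)^{K-1}$, this event has probability
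\[
K\sum_{y\ge0}f(y+g)\Phi(y)^{K-1}\ge\E\,\frac{f(N^*+g)}{f(N^*)} .
\]
For $0\le y\le m$, we have $f(y+1)/f(y)=(m-y)/(y+1)\ge1-4(y+1-m/2)_+/m$. Multiplying successive ratios yields
\[
f(y+g)/f(y)\ge1-4g(y+g-m/2)_+/m ,
\]
which also holds when $y+g>m$, because the right side is then negative. The sub-Gaussian maximal inequality gives $\E(N^*-m/2)_+\lesssim(m2^j)^{1/2}$. Moreover $\epsilon(n/2^j)^{1/2}\ge1$, so $g\le2\epsilon(n/2^j)^{1/2}$. Hence $\chi_j$ fails to be a coordinate unit vector with probability
\[
\lesssim g(2^j/n)^{1/2}+g^2/n\lesssim\epsilon .
\]

\emph{Step 3: most folds have the same winners.} Let $\chi_j^B$ be computed outside fold $B$, and fix a fold $B_1$. For $B\ne B_1$, condition on the data outside $B\cup B_1$. Then $\chi_j^B$ and $\chi_j^{B_1}$ arise by applying the same rule to two independent batches, namely the data in $B_1$ and in $B$. Discard one observation from any batch of size $d+1$, at a cost bounded by \eqref{eq:chi}. The two resulting vectors are conditionally independent and identically distributed. Apply Efron--Stein to each coordinate and sum, using \eqref{eq:chi} again. This gives
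\[
\E\sum_k(\chi_{jk}^B-\chi_{jk}^{B_1})^2\lesssim d/g_j^2 .
\]

Call $B$ exceptional unless, for every $j$, $\chi_j^B$ and $\chi_j^{B_1}$ are the same coordinate unit vector. Distinct coordinate unit vectors have squared distance $2$, and $\sum_jd/g_j^2\le2^{L+1}d/(\epsilon^2n)\le2\epsilon$. Training sizes below $\kappa n$ have probability $o(1)$. With Step 2, it follows that, uniformly in $B$,
\[
\PP(B\text{ is exceptional})\lesssim L\epsilon+o(1)\to0 .
\]
Thus there are $o_p(V)$ exceptional folds. For every other fold, \eqref{eq:tree} reduces to $\tilde H_I=H_J$, where $J$ is the interval of level $L$ selected outside $B_1$. If no such interval is selected, all folds are exceptional and $J$ may be chosen arbitrarily. Lemma \ref{l:probe} applies, and $bV^{1/2}=c_4a_n^{1/2}V^{1/\theta}/\log^3V$. This proves (b). \qed

\end{document}
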